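# Evolutionary games on the lattice: strategies that die out alone can coexist in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multitype contact process with density-dependent birth rates of Köppl, Lanchier and Mercer, each site of $\mathbb Z^d$ holds at most one player. Players follow one of two strategies, die at rate one, and give birth at rate $\lambda$ times the exponential of the payoff they get from their nearest neighbors. We ask whether two strategies that each die out when alone can keep one another alive while competing for the same sites, and show that this is possible if and only if $d\ge2$. For $d\ge 2$ and $\lambda$ large, we prove coexistence for an explicit family of symmetric anti-coordination games and for all sufficiently close parameters. The family contains games in which either strategy alone dies out exponentially fast. For $d=1$ and translation-invariant initial distributions, the process clusters whatever the payoffs, and two strategies that die out alone also die out together. The proof of coexistence uses neither monotonicity nor duality. It rests on the fact that extreme points of the interface between the two strategies drift outward.

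## 1. Introduction

Evolutionary game theory, which goes back to Maynard Smith and Price [11], describes populations in which reproductive success is the payoff of a game. With two strategies, let $a_{ij}$ be the payoff of strategy $i$ against strategy $j$. In a well-mixed population, the frequencies $v_1$ and $v_2=1-v_1$ solve the replicator equation [7]
$$v_1'=v_1v_2\,\big((a_{11}-a_{21})\,v_1+(a_{12}-a_{22})\,v_2\big).$$
Both strategies persist in anti-coordination games, meaning $a_{21}>a_{11}$ and $a_{12}>a_{22}$, because a rare strategy then has the larger payoff.

Coexistence is harder to establish on the lattice, especially when selection is strong. It was proved for the death-birth updating process with a large interaction range in [5], for the death and birth of the fittest process in one dimension with a large range in [6], and for a model in which negative payoffs act as death rates in [10]. In these models every site is always occupied, so a strategy left alone cannot disappear.

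Köppl, Lanchier and Mercer [9] removed this feature by building spatial games on the multitype contact process of Neuhauser [12]. They identified several parameter regions in which one strategy wins. They also observed coexistence in two-dimensional simulations, and conjectured that the coexistence region they found for zero intra payoffs $a_{11}=a_{22}=0$ is absent in one dimension. In their model, a single strategy dies out when its intra payoff is sufficiently negative [8]. This raises a question that has no counterpart in the earlier models: *can two strategies that both die out alone survive together?* Ecologists call this obligate mutualism.

The closest result we know concerns the symbiotic contact process of [2]. Durrett and Yao [4] proved that two subcritical species can survive together in that model, in every dimension including $d=1$. There the two species may share a site, so they never compete and the process is attractive. In the model of [9], a player and its partner compete for each site that either of them vacates, so each strategy can crowd out the one it depends on. We show that obligate mutualism is then possible exactly when $d\ge 2$.

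## 2. Model description and main results

The state at time $t$ is a configuration $\xi_t:\mathbb Z^d\to\{0,1,2\}$, where 0 means empty. Write $x\sim y$ for nearest neighbors, $e_1,\dots,e_d$ for the unit vectors, and $f_j(y,\xi)$ for the fraction of the $2d$ neighbors of $y$ that are of type $j$. For $i=1,2$, the transition rates at $x$ are
$$c_{0\to i}(x,\xi)=\frac{\lambda}{2d}\sum_{y\sim x}e^{a_{i1}f_1(y,\xi)+a_{i2}f_2(y,\xi)}\,\mathbf 1\{\xi(y)=i\}\quad\text{and}\quad c_{i\to0}(x,\xi)=1.\tag{1}$$

Call strategy $i$ *nonviable* if $P(\xi_t(0)\ne0)\to0$ uniformly over the initial configurations with values in $\{0,i\}$. Say that the strategies *coexist* if
$$\liminf_{t\to\infty}P(\xi_t(0)=1,\ \xi_t(e_1)=2)>0\tag{2}$$
for every initial configuration with at least one player of each type. By Fatou's lemma, (2) then also holds for every translation-invariant initial distribution under which both types are present. In that case both densities stay bounded away from zero, which is the notion of coexistence used in [9].

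**Theorem 1.** *Let $d\ge2$. There exist $\kappa>0$ and $\lambda_0<\infty$, depending only on $d$, such that the strategies coexist whenever*
$$\lambda\ge\lambda_0,\quad a_{11}=a_{22}=-b\le0,\quad a_{12}=a_{21}=a,\quad 2d\,(b+\log\lambda)\le a\le\lambda^\kappa.\tag{3}$$
*They also coexist for all $(\lambda,a_{11},a_{12},a_{21},a_{22})$ in some open neighborhood of this set.*

Taking $b=0$ shows that, for large $\lambda$, there is indeed a coexistence region with zero intra payoffs, as the simulations in [9, Figure 3] suggest.

The idea of the proof is as follows. Under (3), a site vacated near the interface between the two types is quickly taken by the adjacent player that has the most neighbors of the opposite type. A player at an extreme point of the interface has many such neighbors, and we prove that this point moves outward on average. The same observation, for the rightmost player of a given type, underlies the one-dimensional long-range result of [6]. Here the advantage is narrow and has to be quantified in every direction. Moreover, flat pieces of interface barely move and small pieces are occasionally wiped out, so we also keep many distant pieces in reserve.

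To combine Theorem 1 with extinction, we need a quantitative form of the extinction theorem of [8].

**Theorem 2.** *Let $d\ge1$, $\lambda\ge1$ and $a_{ii}\le-4d\log(2\lambda)$. Then strategy $i$ is nonviable, and the convergence in the definition is exponentially fast.*

In one dimension, births cannot create new alternations between the two types, and the outcome is different.

**Theorem 3.** *Let $d=1$, let $\lambda$ and the payoffs be arbitrary, and let the initial distribution be translation invariant. Then*
$$P(\xi_t(x)=1,\ \xi_t(y)=2)\to0\quad\text{for all }x,y\in\mathbb Z.$$
*If both strategies are nonviable, then in addition $P(\xi_t(0)\ne0)\to0$.*

This proves the one-dimensional conjecture of [9], with coexistence understood in the sense of (2). The two densities can still both stay positive, as they do in the symmetric multitype contact process.

For large $\lambda$, the choice $b=5d\log(2\lambda)$ and $a=2d(b+\log\lambda)$ satisfies (3) and strictly satisfies the payoff condition of Theorem 2. The three theorems therefore answer our question.

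**Corollary 4.** *For $d\ge2$ and every sufficiently large $\lambda$, there is a nonempty open set of payoff matrices for which both strategies are nonviable and yet coexist. For $d=1$, there are no such parameters.*

Our proof needs $\lambda$ to be large. It does not decide whether the same phenomenon occurs in $d\ge2$ for $a_{11}=a_{22}=0$ and subcritical $\lambda$. Sections 3–5 contain the proof of Theorem 1, and Sections 6 and 7 those of Theorems 2 and 3.

## 3. Arbitrary boundary conditions

In Sections 3–5, we assume that $d\ge2$, that (3) holds and that $\lambda$ is large. The constants $c,C>0$ depend only on $d$, and $B(x,\rho)$ denotes a Euclidean ball in $\mathbb Z^d$. We use the scales
$$\ell=\lceil\lambda^\kappa\rceil,\quad p=\exp(-\ell^{3d+2}),\quad m=\ell^{3d+3},\quad n=m^3,\quad r=n^3,\quad R=r^5,$$
and fix $\kappa$ so small that $R\le\lambda^{1/(10d)}$ for large $\lambda$.

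The *score* of a player is its number of neighbors of the opposite type. A player with $k$ neighbors of its own type and score $\nu$ gives birth onto each empty neighbor at rate $\beta(k,\nu)=(\lambda/2d)\,e^{(a\nu-bk)/2d}$. By (3), these rates lie between $e^{-\ell}$ and $e^{2\ell}$, and
$$\beta(k,\nu)\ge\lambda\,\beta(k',\nu')\ \text{ if }\nu>\nu',\qquad \beta(k,\nu)\ge\lambda/2d\ \text{ if }\nu\ge1\text{ or }k=0.\tag{4}$$
We use the following terms.

- A player is *active* if its score is positive, and *lonely* if it has no neighbor of its own type.
- An empty site is *exposed* if it has an active or a lonely neighbor. It is then filled at rate at least $\lambda/2d$.
- A set is *stable* if it contains no exposed site, and *clean* if it contains no lonely player.
- An *interface edge* joins a 1 and a 2. Births never destroy such an edge.

Chains of births can carry information much faster than the interface moves, so we prove our estimates for arbitrary boundary conditions. For a finite set $\Lambda$, a *$\Lambda$-process* is an adapted process with right-continuous, piecewise constant coordinates in which the sites of $\Lambda$ change one at a time, through births and deaths at the rates (1). Nothing else is assumed about the sites outside $\Lambda$.

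The original process is a $\Lambda$-process for every $\Lambda$. The property is preserved when $\Lambda$ is reduced and when the process is restarted at a stopping time. Our first lemma, which uses standard dynamic programming, replaces independence.

**Lemma 5.** *Fix $t$ and $\xi_0$. Let $\Lambda_1,\dots,\Lambda_N$ be disjoint finite sets, and let $A_i$ be an event depending on the configuration in $\Lambda_i$ at time $t$. Assume that $P(A_i)\le\epsilon$ for every $\Lambda_i$-process that starts from $\xi_0$ in $\Lambda_i$. Then $P(\bigcap_iA_i)\le\epsilon^N$ for every $(\bigcup_i\Lambda_i)$-process that starts from $\xi_0$.*

*Proof.* Let $\mathcal L_\zeta$ be the generator in $\Lambda_i$ when the outside sites within distance two of $\Lambda_i$ are in state $\zeta$. Let $F_i$ solve the finite Lipschitz system
$$\partial_sF_i(s,\eta)=-\max_\zeta\mathcal L_\zeta F_i(s,\eta),\qquad F_i(t,\cdot)=\mathbf 1_{A_i}.$$
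For every $\Lambda_i$-process, $F_i(s,\xi_s)$ is a supermartingale, so $F_i\ge0$ and $P(A_i)\le F_i(0,\xi_0)$. Using the maximizing $\zeta$ as boundary condition, with $s$ rounded to a fine grid, makes the drift arbitrarily small. Hence
$$F_i(0,\xi_0)=\sup P(A_i)\le\epsilon,\tag{5}$$
where the supremum is over $\Lambda_i$-processes. Each transition affects only one of the $F_i$, so $\prod_iF_i(s,\xi_s)$ is also a supermartingale. The result follows. $\square$

**Lemma 6.** *Let $Q$ be the disjoint union of finite connected sets $Q_1$ and $Q_2$, where $Q_i$ initially contains a type $i$ player. For every $Q$-process,*
$$P(\xi_1=i\text{ on }Q_i\text{ for }i=1,2)\ge|Q|^{-2|Q|}e^{-C\ell|Q|}.$$

*Proof.* Starting with the two given players, order the sites so that each subsequent site has an earlier neighbor in the same $Q_i$. Give each subsequent site a time slot of length $1/|Q|$. In its slot, require that the site be vacated if it is occupied, then filled by that earlier neighbor. Require also that no site already treated has a death. Each slot has conditional probability at least $|Q|^{-2}e^{-C\ell}$. $\square$

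**Lemma 7.** *Let $\ell\le\rho\le3R$, $t\le R$ and $B=B(x,2\rho)$. For every $B$-process, the following hold with probability at least $1-\lambda^{-1/2}$.*

*(a) During $[0,t]$, the ball $B$ is unstable for a total time less than one, and it is stable just before each death in $B$.*

*(b) The ball $B(x,\rho)$ is clean at all the times in $[\ell,t]$ at which $B$ is stable. If $B$ is clean at time zero, the same holds on $[0,t]$.*

*(c) If $t\ge\ell$, then $B(x,\rho)$ is clean at time $t$.*

*Proof.* Call a birth *wrong* if some neighbor of the target site has a higher score than the parent. The number of births in $B$ is at most $|B|$ plus the number of deaths, so its mean is at most $|B|(1+t)$. By (4), the expected number of wrong births and the expected unstable time are both at most $2d|B|(1+t)/\lambda$. The expected number of deaths at unstable times is at most $|B|$ times this, hence at most $C\lambda^{-3/4}$. We may therefore assume that (a) holds and that no birth is wrong.

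A lonely player with an empty neighbor in $B$ makes $B$ unstable. A given site of $B(x,\rho)$ enters this state at rate at most $2d$ and leaves it at rate at least $\lambda/2d$, so it is in this state at time $t\ge\ell$ with probability at most $C/\lambda$. It remains to exclude *trapped* players, those with score $2d$.

Suppose that a player $y$, at distance more than three from $B^c$, becomes trapped between a death at $z$ and the next death in $B$. Its last empty neighbor was filled by a player $y'$ of the opposite type. This birth was not wrong, so $y'$ also had score $2d-1$. Thus, just after the death, both $y$ and $y'$ were lonely and had an empty neighbor. As $B$ was stable before the death, both are adjacent to $z$.

One of the two has the type opposite to that of the dead player. That one was already lonely before the death, hence trapped, so the contested site is $z$. Finally, $y-z$ and $y'-z$ are not perpendicular, since $y+y'-z$ would then have both types. Therefore $y=2z-y'$.

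It follows that, away from $B^c$, trapped players form trails that do not branch and that start only from players lonely at time zero. A trail can jump, by distance two, only when a neighbor dies, and it ends when its own player dies. It thus lasts until time $\ell$ with probability at most $e^{1-\ell}$, and makes $\rho/3$ jumps with probability at most $(2d/(2d+1))^{\rho/3}$. A trail started near $B^c$ needs at least that many jumps to reach $B(x,\rho)$. The expected number of trails is at most $|B|(1+|B|t)$, so (b) and (c) follow. $\square$

## 4. Proof of Theorem 1: drift of the interface

A *direction* is a unit vector $u$ with rationally independent coordinates. The *height* of a site $y$ is $h(y)=u\cdot y$. The lower endpoint of an interface edge is its *foot*, and the height of the edge is the height of its foot. A foot $x$ is a *leader* if no foot in $B(x,10)$ is higher.

Starting from a leader $x$, we observe the ball $B(x,10)$ during a *round* made of steps. In a step, we let $U$ be the set of sites of the ball occupied when the step begins, and wait for the first death in $U$. Its location is uniform on $U$ and independent of the past. Certain sites, which become exposed when vacated, are *designated*.

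- If the death is not at a designated site, the round ends.
- Otherwise we wait until the site is filled. The round then ends unless a further step is specified.

At the end of the round, $X$ is the highest foot in the ball. If a death occurs in the ball while it is unstable, the round *fails*: it ends at once and we set $X=x$.

**Proposition 8.** *Consider a $B(x,10)$-process in which, at time zero, $x$ is a leader and the ball is stable and clean. There is a round with at most $d$ steps, separated only by periods of instability, such that*
$$E(h(X)-h(x))\ge c.$$
*Before the round ends, the ball contains an interface edge, and $x$ is a foot whenever it is occupied.*

As in the proof of Lemma 7, such a round fails or contains a wrong birth with probability $O(1/\lambda)$. Since $|X-x|\le10$, we omit these errors from the probabilities in this section.

By symmetry and after rescaling $u$, assume that $x=0$ is of type 1 and that
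$$1=u_1>u_2>\dots>u_d>0.$$
Call the sites $y+e_i$ the *upper* neighbors of $y$, and the sites $y-e_i$ its *lower* neighbors. At time zero and in $B(0,9)$:

- all neighbors of an active player are occupied, and so belong to $U$;
- two adjacent players with positive heights have the same type.

Types and the word *active* refer to time zero unless stated otherwise. Sites that are empty at time zero may later be in any state.

All the $e_i$ are of type 2. Indeed, at least one $e_i$ is. If some $e_j$ were of type 1, the occupied site $e_i+e_j$ would make $e_i$ or $e_j$ a foot. Since the origin is not lonely, the set
$$J=\{j:-e_j\text{ is of type 1}\}$$
is nonempty. For $j\in J$ and $i\ne j$, the occupied site $e_i-e_j$ forms an interface edge with $e_i$ or with $-e_j$. So if the origin is vacated, it is exposed and an interface edge remains. If one other site is vacated or changes type, the origin remains a foot.

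We will repeatedly use the following consequence of (4). Suppose that a vacated site has an active type 1 neighbor whose current score is $\nu$. Suppose that its type 2 neighbors have smaller scores, except for at most $K$ active ones with score $\nu$. The tied players have no other empty neighbor, so their birth rates are equal. The site is then filled by a 1 with probability at least $1/(1+K)$.

Call a type 2 site a *notch* if all its lower neighbors are of type 1.

**Lemma 9.** *Suppose that the death occurs at a notch $w\in B(0,2)$ with $h(w)>0$. With probability at least $1/2$, either $w$ is filled by a 1 and becomes a foot, or a foot of height at least $h(w)+u_2$ is present when $w$ is filled.*

*Proof.* The sites $w+e_k$ are of type 2. For $k\ne k'$, the site $w+e_k-e_{k'}$ is occupied because $w-e_{k'}$ is active. If $k<k'$, it has positive height and is therefore of type 2. In particular, $w-e_d$ has score at least $d-1$.

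If $w+e_k$ is active, its upper neighbors are of type 2, so its score is at most $k-1$. This gives at most one tie, for $k=d$.

If $w+e_k$ is not active, its lower neighbors are of type 2. To reach score $d-1$, it needs $d-1$ upper neighbors of type 1. One of these is $w+e_k+e_{k'}$ with $k'\le2$, and this makes $w+e_{k'}$ a foot. $\square$

Call an index $i$ *regular* if none of the sites $e_i-e_j$, $j\ne i$, is a foot. These sites are then of type 2, and we let $K_i$ be the number of notches among them. The index 1 is regular.

**Lemma 10.** *Suppose that the death occurs at $e_i$, with $i$ regular. If $|J|<d$, then with probability at least $q_i=1/(1+K_i)$ there is a foot of height at least $2u_i-1$ once $e_i$ is filled. If $|J|=d$ and $K_i=0$, the same holds with probability at least $1/d$.*

*Proof.* The origin has score $\nu=2d-1-|J|$. If $e_i$ is filled by a 1, it is a foot of height $u_i\ge2u_i-1$. We bound the scores of the other neighbors of $e_i$ for as long as no foot of height at least $2u_i-1$ has appeared.

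First consider $e_i+e_k$. It has no upper neighbor of type 1, since it would otherwise be such a foot. Its score is therefore at most $d-1$, which is less than $\nu$ when $|J|<d$. When $|J|=d$, all the sites $e_i-e_j$ are active, so by regularity their upper neighbors are of type 2. The score of $e_i+e_k$ is then zero.

Next consider an active site $w=e_i-e_j$. Its upper neighbors are of type 2, so its score is at most $d$, with equality only if $w$ is a notch.

Finally, suppose that $w=e_i-e_j$ is not active, so that $j\notin J$. The following neighbors of $w$ are not of type 1:

- the sites $e_i$ and $-e_j$;
- the site $w+e_i$, which would otherwise be a foot below $2e_i$, of height $2u_i-u_j\ge 2u_i-1$;
- the sites $w-e_k$ with $k\in J\setminus\{i\}$. These were occupied at time zero because $e_i-e_k$ is active, and they are of type 2 because $w$ is not active.

The score of $w$ is thus at most $2d-2-|J|<\nu$.

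Altogether, no type 2 neighbor of $e_i$ has a score above $\nu$. There are at most $K_i$ ties when $|J|<d$, and at most $d-1$ ties when $|J|=d$ and $K_i=0$. $\square$

*Proof of Proposition 8.* The *contribution* of a site is the conditional mean of $h(X)$ given that the first death occurs there. Only the origin, which is always designated, can contribute a negative amount. As $|U|\le C$, it suffices to show that the contributions add up to at least $c$.

**Case 1: $|J|=d$.** When the origin is vacated, $-e_d$ has score at least $d-1$, while $e_i$ has score at most $i-1$. A tie is possible only with $e_d$, and only if $e_d$ is a notch. In that event the origin is filled by a 2 with probability at most $1/2$, and $-e_d$ then becomes a foot. The resulting contribution is at least $-u_d/2$. By Lemma 9, designating the notch $e_d$ contributes at least $u_d/2$, which cancels it.

To obtain a strictly positive total, list the notches $e_1-e_j$ by increasing $j$, and add $e_1$ at the end of the list. Designate the first site of the list. Each time a notch of the list is filled by a 1, take another step in which only the next site is designated.

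Lemma 9 still applies to $w=e_1-e_j$ in these later steps. Among the scores used in its proof, only that of $w+e_j=e_1$ has changed, and it is still at most $j-1$. Once all the notches are filled, the proof of Lemma 10 applies to $e_1$ with $K_1=0$.

If $e_1-e_j$ is a notch, then $e_1-e_j-e_d$ is a foot, so $u_j+u_d>1$ and hence $u_2>1/2$. Whether or not the list contains a notch, the sequence therefore ends with $h(X)\ge1/2$ with probability at least $c$. It always ends with $h(X)\ge0$: if the origin dies in a later step, the first filled notch is still a foot. The first site of the list thus contributes at least $c$.

**Case 2: $|J|<d$.** Let $-\delta$ be the largest height among the sites $-e_j$, $j\in J$, and the feet in $B(0,9)\setminus\{0,-e_1,\dots,-e_d\}$. Then $0<\delta\le1$, and the origin contributes at least $-\delta$.

Put $\Delta_i=1-u_i$. If $\Delta_i<\delta$, all the sites $e_i-e_j$ are higher than $-\delta$, so $i$ is regular. Designate these $e_i$, together with the notches $e_i-e_j$ with $i<j$. By Lemmas 9 and 10, they contribute at least
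$$G=\sum_{i:\,\Delta_i<\delta}q_i\,(1-2\Delta_i)_+\ +\ \frac12\sum_{\substack{i<j\\ e_i-e_j\text{ notch}}}(\Delta_j-\Delta_i).$$
For $0<s<\delta$, let $I_s=\{i:\Delta_i<s\}$ and $\Sigma_s=\sum_{i\in I_s}q_i$. Let $N_s$ be the number of notches $e_i-e_j$ with $i\in I_s$ and $j\notin I_s$. For $i\in I_s$ we have $1+K_i\le|I_s|+N_s$, so $\Sigma_s\ge1/(1+N_s)$. Therefore
$$G\ge\int_0^{\delta\wedge1/2}\Big(2\Sigma_s+\frac{N_s}2\Big)\,ds,\qquad\text{where}\quad 2\Sigma_s+\frac{N_s}2\ge\frac32.\tag{6}$$
We distinguish four situations.

*(i) $\delta\le2/3$.* By (6), $G\ge9\delta/8$. Since also $G\ge q_1\ge1/d$, we get $G-\delta\ge1/(9d)$.

*(ii) $\delta>2/3$ and $K_1\ge1$.* Some site $e_1-e_j-e_d$ is a foot, so $\delta\le u_d$. Hence $\Delta_i\le1-\delta$ for all $i$, and all indices are regular. Pick $j_0\notin J$. No site $e_i-e_{j_0}$ is a notch, so $q_i\ge1/(d-1)$ for $i\ne j_0$. Thus $\Sigma_s\ge1+1/d$ for $s>1-\delta$, and (6) gives
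$$G\ge\tfrac32(1-\delta)+(1+1/d)(2\delta-1)\ge\delta+1/(3d).$$

*(iii) $\delta>2/3$, $K_1=0$ and $u_2\ge2/3$.* The indices 1 and 2 alone give $G\ge1+1/(3d)\ge\delta+1/(3d)$.

*(iv) $\delta>2/3$ and $u_2<2/3$.* Here $J=\{1\}$, and we designate only $0$ and $e_1$. It suffices to show that $e_1$ contributes at least $1+c$.

When $e_1$ is vacated, the origin has score $2d-2$. As long as $2e_1$ has no type 1 neighbor, every other neighbor of $e_1$ has score at most $2d-3$. A type 1 neighbor of $2e_1$ other than $e_1$ yields a foot of height at least $2-u_2>4/3$. So either such a foot appears or $e_1$ is filled by a 1.

Wait until the ball is stable, and end the round if such a foot is present. Otherwise all neighbors of $2e_1$ except $e_1$ are now of type 2, and we take a second step with $e_1$ and $2e_1$ designated.

- If $e_1$ dies, it is filled by a 1, by the argument just given.
- If $2e_1$ dies, the same argument translated by $e_1$ gives $h(X)\ge2$.
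- After any other death, $e_1$ is still a foot.

Hence $e_1$ contributes at least $1+c$, which completes the proof. $\square$

## 5. Proof of Theorem 1: block construction

We now string rounds together. Fix a ball $B=B(x,2\rho)$ that is clean at time zero and a *range* $10\le M\le\rho/4$. Tag an interface edge with endpoint $x$.

The tag moves in *turns*. To play a turn, wait until $B$ is stable, choose a direction, and start from the foot $y$ of the tagged edge. Move to a higher foot within distance 10, and repeat until reaching a leader or getting farther than $M$ from $y$.

- If we reach a leader within distance $M$ of $y$, we play a round and tag an edge with foot $X$. The *gain* is the height of $X$ minus that of the leader. If the round fails, the tag stays in place.
- Otherwise the feet visited form a *wall*, and the gain is zero. The first and last of them are the feet of two disjoint interface edges. We wait for the first death on one of these edges and tag the other.

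The walk is frozen, with all later gains zero, after a turn in which a death occurs in $B$ while $B$ is unstable or in which the tag leaves $B(x,\rho/2)$. It is also frozen if $B(x,\rho)$ is not clean when a turn is to be played.

A turn moves the tag by at most $M+12$ and raises its height by at least the gain. Gains are bounded by 10 in absolute value, and the gain of a round has conditional mean at least $c$. Apart from periods of instability, a turn consists of between one and $d$ exponential times with rates in $[1,C]$. Not counting those periods, $N$ turns therefore last between $cN$ and $CN$, except with probability $e^{-cN}$.

**Lemma 11.** *Let $\ell^3\le\rho\le r$. Consider a $B(x,2\rho)$-process in which, at time zero, this ball is clean and $x$ is an endpoint of an interface edge $\gamma$.*

*(a) With probability at least $1-\lambda^{-1/3}$, the ball $B(x,\rho)$ contains an interface edge at all times up to $\rho^2/\ell^2$.*

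*(b) For each direction and each $\ell\le t\le\rho/\ell$, with probability at least $c/t$, the ball $B(x,\rho)$ contains at time $t$ an interface edge of height at least $h(\gamma)$.*

*Proof.* We use the walk with range 10.

(a) Let $V$ be the larger squared distance from $x$ to an endpoint of the tagged edge. At each turn, take an endpoint $y$ and choose $u$ such that $|x-y-\alpha u|\le1$ for some $\alpha\ge0$. The increment of $V$ is then $-2\alpha$ times the increment of the height, plus $O(1)$. It has conditional mean at most $C$ and size at most $C\rho$. By Azuma's inequality, the tag leaves $B(x,\rho/2)$ within $\rho^2/\ell$ turns with probability at most $e^{-c\ell}$. With probability at least $1-e^{-c\ell}$, these turns last longer than $\rho^2/\ell^2$. Lemma 7 and the last assertion of Proposition 8 now give (a).

(b) Keep the direction fixed. Let $Z_k$ be the sum of the first $k$ gains, let $\tau$ be the first $k$ with $Z_k<0$, and let $N=\lceil Ct\rceil$. Write $\pi$ for the probability that one of the first $N$ turns is a round. Then $P(\tau>N)\ge1-\pi$, and optional stopping gives
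$$c\pi\le E(Z_{\tau\wedge N})\le10N\,P(\tau>N).$$
Hence $P(\tau>N)\ge c/t$.

On this event, the required edge is present at time $t$ unless the conclusions of Lemma 7 fail, the $N$ turns are already over, or the current leader is empty at time $t$. The last event has probability at most $2d/\lambda$, since the leader is vacated at rate one and filled at rate at least $\lambda/2d$. All three probabilities are much smaller than $1/t$. $\square$

A *reserve* is a set $S$ of $n$ interface edges, at mutual distances between $7r$ and $2r^4$, such that $B(y,2r)$ is clean for each of their endpoints $y$. Its height $h(S)$ is the height of its lowest edge. We first build a reserve from a single edge.

**Lemma 12.** *Fix a direction. Consider a $B(x,2R)$-process in which, at time zero, this ball is clean and $x$ is an endpoint of an interface edge $\gamma$. There is a stopping time $\sigma\le\ell^2nr$ at which $B(x,r^4)$ contains a reserve $S$, outside an event $F$ with $P(F)\le\lambda^{-1/4}$. If $B(x,2R)$ is also stable at time zero, then*
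$$E\big((h(S)-h(\gamma))\mathbf 1_{F^c}\big)\ge R\,P(F).\tag{7}$$

*Proof.* Run the walk with $\rho=R$, range $8nr$ and the given direction. Stop when a wall is found, or at the first stable time after $n\ell r$ turns. The tag stays in $B(x,r^3)$. Except with probability $2\lambda^{-1/2}$, the walk is not frozen, it stops before time $\ell^2nr$, and $B(x,R)$ is clean at all stable times until then.

Suppose that a wall starting at $y$ is found. For $j=1,\dots,n$, take its first foot at distance more than $8rj$ from $y$. Edges with these feet form a reserve that is at least as high as the tag.

Suppose that no wall is found. For $j=1,\dots,n$, mark the foot $y_j$ of the tag at the first stable time after $j\ell r$ turns, and let $y_0$ be the foot of $\gamma$. By Azuma's inequality, $h(y_j)\ge h(y_{j-1})+10r$ for all $j$, except with probability $ne^{-c\ell r}$. Since $\ell^2nr\le r^2/\ell^2$, Lemma 11(a) shows that every $B(y_j,r)$ still contains an interface edge at time $\sigma$, except with probability $n\lambda^{-1/3}$. These edges form a reserve of height at least $h(\gamma)+9r$. This proves the first assertion.

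Now assume that the ball is initially stable. If a wall is found at time zero, then $F$ is empty and (7) holds. Otherwise the first turn is a round. Let $\phi(z)=(1-e^{-\theta z})/\theta$, where $\theta>0$ is a small constant. With $Z_k$ the sum of the first $k$ gains, $\phi(Z_k)$ is a submartingale and $E\phi(Z_1)\ge c$. If $Z$ is the total gain, then on $F^c$
$$h(S)-h(\gamma)\ge\min(Z,r)\ge\phi(Z).$$
Since $\phi\le 1/\theta$, the left side of (7) is at least $c-P(F)/\theta$, which exceeds $R\lambda^{-1/4}$. $\square$

Next we show that a reserve can be renewed with a failure probability far smaller than its expected progress. Set $t_*=r^2/(2\ell^2)$.

**Lemma 13.** *Fix a direction. Consider a $B(x,6R)$-process with a reserve $S$ at time zero, where $x$ is an endpoint of an edge of $S$. There are a stopping time $1\le\sigma\le t_*$ and an event $A$ determined at that time, on which $B(x,4r^4)$ contains a reserve $S'$ at time $\sigma$, such that*
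$$P(A)\ge1-e^{-m/2}\quad\text{and}\quad E\big((h(S')-h(S))\mathbf 1_A\big)\ge p.$$

*Proof.* Call a time $t\ge\ell$ *ready* if $B(x,3R)$ is clean at time $t$ and, from then on, $B(x,6R)$ becomes stable before time $t+1$ and before any death in it. By Lemma 7, this has probability at least $1-2\lambda^{-1/2}$ given the past at time $t-\ell$. An *attempt* consists in applying Lemma 12, at that stable moment, to the highest interface edge in $B(x,3r^4)$.

Let $t_k=2k\ell$ for $k=1,\dots,m$. One of these times is ready, except with probability $2^{-m}$. The balls of radius $3r$ around the edges of $S$ are disjoint. By Lemmas 5 and 11(b), the probability that $B(x,3r^4)$ has no interface edge of height at least $h(S)$ at time $t_k$ is at most
$$(1-c/t_m)^n\le e^{-m}.$$
Hence, outside an event of probability $2^{-m}+me^{-m}$, which we put in $A^c$, we can make an attempt at the first ready $t_k$ from an edge $\gamma$ with $h(\gamma)\ge h(S)$.

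If this attempt fails, we try again at each ready time among $s_k=k\ell^3nr$, $k=1,\dots,m$, until one attempt succeeds. These attempts do not overlap, and they end before $t_*$. By Lemmas 5 and 11(a), an interface edge is available at every $s_k$, except with probability $m2^{-n}$. Given the past at time $s_k-\ell$, the probability that an edge is available but no reserve results is at most $1/2$. This gives the bound on $P(A)$.

On $A$, we always have $h(S')-h(S)\ge-R$. So by (7), given the past at the start of the first attempt, the mean of $(h(S')-h(S))\mathbf 1_A$ is at least $(h(\gamma)-h(S))/2\ge0$. It remains to show that
$$P\big(t_1\text{ is ready and }h(\gamma)\ge h(S)+1\big)\ge2p.\tag{8}$$

Apply Lemma 6 with $Q=B(x,3\ell^3)$. For $Q_1$, take an L-shaped path of bounded length that starts at the type 1 endpoint of the edge at $x$, avoids the other endpoint, and ends at height at least $h(x)+2$. Let $Q_2$ be the rest of $Q$. With probability at least $\exp(-C\ell^{3d+1})$, there is at time one an interface edge of height at least $h(S)+1$, with a clean ball of radius $2\ell^3$ around it. By Lemma 11(b), with conditional probability at least $c/\ell-2\lambda^{-1/2}$, an edge that high is present at time $t_1$ and $t_1$ is ready. This proves (8). $\square$

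Let $L=\lceil p^{-3}\rceil$ and $T=p^{-6}$. Call a site $z$ *good* if some $x\in B(z,L)$ is an endpoint of an interface edge and $B(x,2R)$ is clean.

**Lemma 14.** *Let $\epsilon>0$ and let $\lambda$ be large enough. For every $B(z,6L)$-process in which $z$ is good at time zero, both $z+Le_1$ and $z-Le_1$ are good at time $T$ with probability at least $1-\epsilon/2$.*

*Proof.* Let $z'$ be one of the two targets. Build a reserve with Lemma 12, then apply Lemma 13 repeatedly. Each time, take an endpoint $x$ in the current reserve and a direction within $p^2$ of the unit vector pointing from $x$ to $z'$.

Let $D_k$ be the largest distance from $z'$ to an endpoint of the $k$th reserve $S_k$, so that $D_0\le3L$. If $|x-z'|\ge p^{-2}$, a Taylor expansion gives
$$D_{k+1}-D_k=-(h(S_{k+1})-h(S_k))+O(R^2p^2).$$
Put $W_k=\exp(p^2D_k)$, except that $W_k=0$ if a construction has failed or an earlier $D_j$ has exceeded $4L$. Since $|D_{k+1}-D_k|\le R$ and $R^2p\to0$, Lemma 13 yields
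$$E(W_{k+1})\le(1-p^3/2)\,E(W_k)+C,$$
and therefore
$$E(W_k)\le e^{3p^2L}(1-p^3/2)^k+Cp^{-3}.$$
We also have $Te^{-m/2}\to0$. By Markov's inequality and a union bound, the following hold with probability tending to one for all $k\le T$: no construction fails, $D_k\le4L$, and $D_k\le L/2$ if $k\ge p^{-5}$. In particular, all the balls we use lie in $B(z,6L)$.

The first reserve obtained after time $T-2t_*$ is obtained by time $T-t_*$, and its index lies between $p^{-5}$ and $T$. Apply Lemma 11(a) with $\rho=r$ and Lemma 7(c) with $\rho=3R$ at one of its edges. They show that $z'$ is good at time $T$ with probability tending to one. $\square$

*Proof of Theorem 1.* We finish with a block construction in the spirit of [1] and the contour argument of [3, Section 10].

By (5), the supremum over boundary conditions of the failure probability in Lemma 14 is the solution of a finite Lipschitz system, so it is continuous in the rates. The lemma therefore holds, with $\epsilon$ in place of $\epsilon/2$, for all parameters close enough to a given point of (3). Lemma 5 and the positivity of the probability in Lemma 6 hold for all parameters. The rest of the proof thus applies in such a neighborhood.

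Suppose that the origin is good at time zero. For $k+j$ even, call $(k,j)$ *good* if $kLe_1$ is good at time $jT$. Call it *closed* if it is good but one of $(k\pm1,j+1)$ is not. Among any $N$ such points, at least $N/13$ have the same value of $k$ modulo 13. At each level, the corresponding balls $B(kLe_1,6L)$ are disjoint. By Lemmas 5 and 14 and the Markov property, the $N$ points are all closed with probability at most $\epsilon^{N/13}$.

The points on oriented paths from $(0,0)$ to $(0,2j)$ form a square, which we rotate into $\{0,\dots,j\}^2$. If its upper right corner is not good, a self-avoiding dual path separates this corner from the lower left one. Orient the path from the left or top side to the bottom or right side. It then has good points on its right and points that are not good on its left.

If the path has $N$ steps, it has at most $2N$ possible starting points, and at least $N/2$ of its steps go east or south. Each of those steps has a closed point on its right, so the path determines at least $N/4$ closed points. For small $\epsilon$, it follows that
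$$P((0,2j)\text{ is not good})\le\sum_{N\ge1}2N\,3^N\epsilon^{N/52}\le\frac12\quad\text{for all }j.$$

Finally, apply Lemma 6 twice: first to place players of the two types far from the origin and from each other, then to bring them where needed. From any configuration containing both types, this makes the origin good at time two with positive probability. In the same way, from any configuration in which the origin is good, the probability of $\{\xi_s(0)=1,\ \xi_s(e_1)=2\}$ is bounded below uniformly in the configuration and in $s\in[2,2T+2]$. The Markov property now gives (2). $\square$

## 6. Proof of Theorem 2

We quantify the observation of [8, 9] that, when the intra payoff is very negative, the players behave like coalescing random walks with killing. In the absence of the other type, a player with no neighbor gives birth at total rate $\lambda$. Any other player gives birth at total rate at most $\lambda e^{a_{ii}/2d}\le1/(4\lambda)$.

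Declare all players *single* at time zero. When a player with no neighbor gives birth, it forms a *couple* with its offspring. When a member of a couple dies, the other becomes single. All other newborns are single. Members of a couple are adjacent, so only single players can start a couple.

Give each single player weight one and each couple weight $1+1/(2\lambda)$. A single player and a couple contribute to the drift of the total weight at most
$$-1+\lambda\cdot\frac1{2\lambda}+\frac1{4\lambda}\le-\frac14\qquad\text{and}\qquad-\frac2{2\lambda}+\frac2{4\lambda}=-\frac1{2\lambda},$$
respectively. In both cases, this is at most $-1/(4\lambda)$ times the weight.

Now multiply each weight by $e^{-\epsilon|x|}$, where $x$ is the location of the single player or of the parent in the couple. Let $W_t$ be the resulting total, which is bounded uniformly over configurations. Each transition involves only neighboring sites, so for small $\epsilon$ the drift of $W_t$ is at most $-W_t/(8\lambda)$. Since $W_t\ge e^{-\epsilon}$ when the origin is occupied,
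$$P(\xi_t(0)\ne0)\le e^{\epsilon}E(W_t)\le e^{\epsilon-t/(8\lambda)}\sum_xe^{-\epsilon|x|}.$$
This proves the theorem. $\square$

## 7. Proof of Theorem 3

We use the standard fact that the density of interfaces cannot increase, as in [10], and adapt it to the presence of empty sites. For an interval $I$, let $N_t(I)$ be the number of changes of type in the sequence of players in $I$, ignoring the empty sites. Deaths do not increase $N_t(I)$, and neither do births from a parent in $I$. Births from outside increase it by at most one, and their total rate is bounded by some $C_0$ independent of $I$. Hence
$$\alpha_t=\limsup_{M\to\infty}E\,N_t([0,M))/M$$
is nonincreasing in $t$.

Divide $I=[0,Mk)$ into $M$ windows of length $k$. Let $\pi_t$ be the probability that a given window contains at least two changes of type at time $t$. Such a window contains a run of one type flanked by two players of the other type. With probability at least some $c_k>0$, during the next unit of time the run dies, the two flanking players survive, and there is no birth in the window. This lowers $N_t(I)$ by two, so
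$$E\,N_{t+1}(I)\le E\,N_t(I)+C_0-2c_kM\pi_t.$$
Summing over integer times, dividing by $M$ and letting $M\to\infty$, we get $\sum_{t\in\mathbb N}\pi_t<\infty$.

Counting the changes inside and between windows gives $\alpha_t\le2/k+\pi_t$. Since $k$ is arbitrary, $\alpha_t\to0$. A given window contains both types with probability at most $k\alpha_t$, which proves the first assertion.

Assume now that both strategies are nonviable, and let $\epsilon>0$. Choose $s$ such that $P(\xi_s(0)\ne0)\le\epsilon$ from every configuration with at most one type. The rates are bounded and have finite range. So there is a $k$ such that removing all players outside $[-k,k]$ at time $t$ changes the state of the origin at time $t+s$ with probability at most $\epsilon$. Therefore
$$P(\xi_{t+s}(0)\ne0)\le2\epsilon+(2k+1)\,\alpha_t,$$
and the second assertion follows. $\square$

## References

[1] M. Bramson and R. Durrett. A simple proof of the stability criterion of Gray and Griffeath. *Probab. Theory Related Fields* 80 (1988), 293–298.

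[2] M. M. de Oliveira, R. V. dos Santos and R. Dickman. Symbiotic two-species contact process. *Phys. Rev. E* 86 (2012), 011121.

[3] R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.* 12 (1984), 999–1040.

[4] R. Durrett and D. Yao. The symbiotic contact process. *Electron. J. Probab.* 25 (2020). arXiv:1904.02213.

[5] S. Evilsizor and N. Lanchier. Evolutionary games on the lattice: death-birth updating process. *Electron. J. Probab.* 21 (2016). arXiv:1506.07233.

[6] E. Foxall and N. Lanchier. Evolutionary games on the lattice: death and birth of the fittest. *ALEA Lat. Am. J. Probab. Math. Stat.* 14 (2017). arXiv:1605.04037.

[7] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[8] J. Köppl, N. Lanchier and M. Mercer. Survival and extinction for a contact process with a density-dependent birth rate. arXiv:2404.09944.

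[9] J. Köppl, N. Lanchier and M. Mercer. Evolutionary games on the lattice: multitype contact process with density-dependent birth rates. arXiv:2412.19957.

[10] N. Lanchier. Evolutionary games on the lattice: payoffs affecting birth and death rates. *Ann. Appl. Probab.* 25 (2015), 1108–1154.

[11] J. Maynard Smith and G. R. Price. The logic of animal conflict. *Nature* 246 (1973), 15–18.

[12] C. Neuhauser. Ergodic theorems for the multitype contact process. *Probab. Theory Related Fields* 91 (1992), 467–506.
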